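# The Exact Risk of Horseshoe Predictive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai and Ročková showed that a Horseshoe predictive density tuned to the sparsity level $s$ attains the leading term of the minimax Kullback–Leibler risk for $n$ sparse normal means. We replace their upper bounds by two-sided expansions with error $o(s)$, for fixed and for random global scales. The Horseshoe also attains the negative second-order term of the minimax risk, without knowledge of $s$ or any condition on signal strength. It fails at the third order. With $r$ the ratio of future to past variance, its smallest possible excess risk is asymptotic to $s\log\log(n/s)/\{2(1+r)\}$, and no hyperprior or empirical Bayes rule does better. For the hierarchical prior we obtain a formula for the risk at every sparse vector. Under a sharp theta-min condition, it shows that the exponential hyperprior attains the oracle risk $(s/2)\log(1+1/r)$, while the half-Cauchy hyperprior incurs twice that risk.

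## 1 Introduction

We consider the prediction of a future vector $\tilde Y\sim N_n(\theta,rI_n)$ from an independent observation $Y\sim N_n(\theta,I_n)$. The ratio $r>0$ is fixed, and the mean lies in $\Theta_n(s)=\{\theta:\|\theta\|_0\le s\}$, where $s=s_n\ge1$ and $s/n\to0$. If $p_\theta$ is the density of $\tilde Y$, a predictive density $\hat p$ has Kullback–Leibler (KL) risk
$$\rho_n(\theta,\hat p)=\mathbb E_\theta\log\frac{p_\theta(\tilde Y)}{\hat p(\tilde Y\mid Y)} .$$
Let $R_n(\hat p)=\sup_{\Theta_n(s)}\rho_n(\theta,\hat p)$ and $R_n=\inf_{\hat p}R_n(\hat p)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, we write
$$v=\frac r{1+r},\qquad L=\log\frac ns,\qquad \zeta=\sqrt{2L},\qquad z=\Phi^{-1}(v).$$

Mukherjee and Johnstone (2015) proved that $R_n\sim(1-v)sL$. Discrete priors attaining this value were constructed by Mukherjee and Johnstone (2022) and by Gangopadhyay and Mukherjee (2021). Ročková (2023) showed that hierarchical spike-and-slab priors attain the rate adaptively.

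The Horseshoe prior (Carvalho et al., 2010) with global scale $\tau$ draws, independently over $i$,
$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad\lambda_i\sim C^+(0,1).$$
We denote its predictive density by $\hat p_\tau$. The main result of Zhai and Ročková (2026, Theorem 2.1) is that, for $\tau_{n,\alpha}=(s/n)L^\alpha$ and $0\le\alpha\le1/2$,
$$R_n(\hat p_{\tau_{n,\alpha}})\le\Big(1+\frac{2}{\sqrt\pi\,L^{1/2-\alpha}}\Big)(1-v)sL+O(s\log L).\tag{1.1}$$
Their Theorem 3.1 treats an exponential hyperprior on $\tau$. It bounds the risk by $O(s\sqrt L)$ when every nonzero mean exceeds $c\sqrt{2\log n}$ in absolute value, with $c>\sqrt6$.

Finer results exist for point estimation under squared error. Johnstone (1994) expanded the minimax risk beyond its leading term. Han (2026) studied higher-order risks of global-local priors at a fixed scale, and found the optimal Horseshoe scale $\pi^{3/2}(s/n)\sqrt L$. Ndaoud (2019) studied the transition to the oracle risk for strong signals. Wakayama (2026) showed, for polynomially small $s/n$, that the Horseshoe posterior mean attains the oracle risk under an exponentially penalized hyperprior but not under the half-Cauchy. These results concern posterior means or other point estimators, and do not give the risk of a predictive density.

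Our first result evaluates the left side of (1.1) up to $o(s)$. At the best scale it equals
$$s\Big\{(1-v)L-\phi(z)\sqrt{2L}+\frac{1-v}2\log L+\text{an explicit constant}+o(1)\Big\}.\tag{1.2}$$
The first two terms are those of the minimax risk. The third is an excess risk.

We then turn to unknown sparsity. For a family of hyperpriors that includes the half-Cauchy and the exponential, we express the risk at every $\theta\in\Theta_n(s)$ through two one-dimensional concave maximizations. This gives the maximum risk over all of $\Theta_n(s)$ to the precision of (1.2). It also replaces the bound $O(s\sqrt L)$ for strong signals by the exact value $(s/2)\log(1/v)$, under the weaker and sharp threshold $\sqrt{2L}+\sqrt{\log L}$.

Our last result is a converse. No way of learning $\tau$ from the data improves on (1.2), even if $s$ is known. Thus (1.2) is the best worst-case performance available to the Horseshoe.

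Section 2 treats a fixed global scale and Section 3 a random one. Section 4 concludes, and all proofs are in the appendices. Throughout, $Z$ is standard normal. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $r$ and on quantities declared fixed. Inequalities in the proofs are asserted for all sufficiently large $n/s$, or sufficiently small scales.

## 2 Separable Horseshoe Prior

### 2.1 Linearizing the Marginal Likelihood

The ratio of the univariate Horseshoe marginal density at scale $\sigma$ to $\phi$ is
$$\Lambda_\sigma(x)=\frac1\pi\int_0^1u^{-1/2}\frac{\sigma}{u+\sigma^2(1-u)}\,e^{x^2u/2}\,du.\tag{2.1}$$
This standard representation follows from the substitution $u=\lambda^2\sigma^2/(1+\lambda^2\sigma^2)$; see van der Pas et al. (2014). Our analysis rests on the fact that $\Lambda_\sigma$ is nearly affine in $\sigma$, uniformly in $x$. Define
$$G(x)=\frac1\pi\int_0^1u^{-3/2}\big(e^{x^2u/2}-1\big)\,du .$$

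**Lemma 2.1.** *For all $\sigma>0$ and $x\in\mathbb R$,*
$$(1-2\sigma)\{1+\sigma G(x)\}\le\Lambda_\sigma(x)\le1+\sigma G(x).$$
*Moreover, $G(x)=\dfrac{2e^{x^2/2}}{\pi x^2}\{1+O(x^{-2})\}$ as $|x|\to\infty$.*

*Proof.* See Appendix A.2.

The phase transition of the Horseshoe occurs at the positive root $t_\sigma$ of $\sigma G(t)=1$. By Lemma 2.1, as $\sigma\to0$,
$$\frac{t_\sigma^2}2=\log\frac{\pi t_\sigma^2}{2\sigma}+O(t_\sigma^{-2}).\tag{2.2}$$

### 2.2 Exact Maximum KL Risk

Set
$$\kappa=(2/\pi)^{3/2},\qquad B=(1-v)L-\phi(z)\zeta,\qquad c_v=\frac{z\phi(z)+1-v}2,$$
$$U(t)=\frac{1-v}2t^2-\phi(z)t+\frac{z\phi(z)-(1-v)}2 .$$
If $\sigma=ys/n$ with $|\log y|=O(\log L)$, then (2.2) gives
$$t_\sigma=\zeta+O\Big(\frac{\log L}{\zeta}\Big),\qquad U(t_\sigma)+1-v=B+(1-v)\log\frac{\pi L}y+c_v+O\Big(\frac{\log L}\zeta\Big).\tag{2.3}$$

**Theorem 2.1.** *Let $\tau\to0$ and $t=t_{\tau/\sqrt v}$. Uniformly in $1\le s\le n$,*
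$$R_n(\hat p_\tau)=s\{U(t)+O(t^{-1})\}+(n-s)\,\kappa\,(v^{-1/2}-1)\,\frac\tau t\,\{1+O(t^{-2})\}.$$
*In particular, if $s/n\to0$ and $\tau_*=\frac12\pi^{3/2}(v+\sqrt v)(s/n)\sqrt L$, then $R_n(\hat p_{\tau_*})=s\{H+o(1)\}$, where*
$$H=B+(1-v)\log\frac{2\sqrt{L/\pi}}{1+\sqrt v}+c_v .$$

*Proof.* See Appendix B.

To interpret this expansion we need the minimax risk to order $s$. The next lemma serves only as a yardstick, and we include a short proof.

**Lemma 2.2.** *If $s/n\to0$, then $R_n=s\{B+O(1)\}$.*

*Proof.* See Appendix C.

*Remark 2.1.* For every fixed real $\alpha$, Theorem 2.1 and Lemma 2.2 give
$$\frac{R_n(\hat p_{\tau_{n,\alpha}})-R_n}s=(1-v)(1-\alpha)\log L+\frac{2(v^{-1/2}-1)}{\pi^{3/2}}L^{\alpha-1/2}\{1+o(1)\}+O(1).$$
Hence the leading minimax constant is attained if and only if $\alpha<3/2$, and the second-order term if and only if $\alpha<1$. The bound (1.1) gives the leading constant only for $0\le\alpha<1/2$. The endpoint $\alpha=1/2$, where (1.1) loses a factor $1+2/\sqrt\pi$, is in fact the best exponent.

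*Remark 2.2.* Theorem 3.4 shows that $\tau_*$ is optimal. As $r\to\infty$, its formula tends to the optimal scale of Han (2026) for squared error.

## 3 Adaptiveness to Unknown Sparsity

We consider hyperpriors
$$\pi_n(\tau)\propto g(\tau)e^{-\beta n\tau},\qquad\tau>0,\qquad\beta=\beta_n\in[0,1].\tag{3.1}$$
Here $g:(0,\infty)\to[0,1]$ is fixed and bounded away from zero near the origin, and $\int_0^\infty g(\tau)e^{-\beta n\tau}d\tau\le C_0$ for a fixed $C_0$.

The half-Cauchy corresponds to $g(\tau)=(1+\tau^2)^{-1}$ and $\beta=0$. The hyperprior of Zhai and Ročková corresponds to $g\equiv1$ and $\beta=1$. Wakayama (2026) uses the penalized half-Cauchy members of this family. We write $\hat p_\pi$ for the hierarchical predictive density.

### 3.1 The Risk at Every Sparse Vector

For $w\in\{v,1\}$, define
$$\psi(\mu,\sigma)=\mathbb E\log\{1+\sigma G(\mu+Z)\},\qquad A_w=n\Big(\beta+\frac{\kappa}{\sqrt w\,\zeta}\Big),$$
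$$F_w(\theta)=\max_{\tau\ge0}\Big\{\sum_{i:\theta_i\ne0}\psi\Big(\frac{\theta_i}{\sqrt w},\frac\tau{\sqrt w}\Big)-A_w\tau\Big\}.$$
The sum is the gain in log-likelihood on the signals. The term $A_w\tau$ collects the costs of the hyperprior and of the noise coordinates. The noise cost corresponds to the drift of the Horseshoe score computed by van der Pas et al. (2017). Wakayama (2026) balances the same three effects to locate $\tau$ up to a constant factor.

**Theorem 3.1.** *Assume (3.1) and $s/n\to0$. Uniformly over $\theta\in\Theta_n(s)$,*
$$\rho_n(\theta,\hat p_\pi)=\frac{\|\theta\|^2}{2r}-F_v(\theta)+F_1(\theta)+O\Big(\frac s{\sqrt L}+\log2s\Big).$$

*Proof.* See Appendix D.

No lower or upper bound on the nonzero entries is needed. The error is always $O(s)$, and it is $o(s)$ when $s\to\infty$. Maximizing over $\theta$ gives the adaptive counterpart of Theorem 2.1.

**Theorem 3.2.** *Under the same assumptions,*
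$$R_n(\hat p_\pi)=s\Big\{B+(1-v)\log\frac{\pi\beta\sqrt v\,L+2\sqrt{L/\pi}}{1-v}+c_v\Big\}+O\Big(\frac{s\log L}{\sqrt L}+\log2s\Big).$$

*Proof.* See Appendix E.1.

*Remark 3.1.* Every hyperprior in (3.1) is therefore second-order minimax over $\Theta_n(s)$, for all $1\le s=o(n)$. The excess $R_n(\hat p_\pi)-R_n$ is asymptotic to $\frac12(1-v)s\log L$ for the half-Cauchy, and to $(1-v)s\log L$ for the exponential hyperprior.

### 3.2 A Sharp Theta-min Condition

Let $\Theta_n(s;b)$ consist of the vectors in $\Theta_n(s)$ whose nonzero entries satisfy $|\theta_i|\ge b$.

**Theorem 3.3.** *Assume (3.1) and $s/n\to0$.*

*(i) Uniformly over $\theta\in\Theta_n(s;\zeta+\sqrt{\log L})$,*
$$\rho_n(\theta,\hat p_\pi)=\|\theta\|_0\Big\{\frac12\log\frac1v+\log\frac{\beta\zeta+\kappa/\sqrt v}{\beta\zeta+\kappa}\Big\}+O\Big(\frac s{\log L}+\log2s\Big).$$

*(ii) Let $s\to\infty$ and fix $\gamma$. The minimax risk over $\Theta_n(s;\zeta+\gamma\sqrt{\log L})$, divided by $s$, tends to $\frac12\log(1/v)$ if $\gamma\ge1$ and to infinity if $\gamma<1$.*

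*Proof.* See Appendix E.2.

*Remark 3.2.* The value $(s/2)\log(1/v)$ is the minimax risk of an oracle who knows the support. When $s\to\infty$, the hierarchical Horseshoe attains it if and only if $\beta\sqrt L\to\infty$. The exponential hyperprior does so, while the half-Cauchy incurs twice this risk. This reverses the ranking in Remark 3.1.

If $s\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the choice $\beta=\log\log n/\sqrt{\log n}$ has both the oracle risk and the smaller worst-case excess $\{\frac12+o(1)\}(1-v)s\log L$.

### 3.3 The Limit of Data-Driven Calibration

For any Markov kernel $Q$, let
$$\hat p_Q(\tilde y\mid y)=\int_0^\infty\hat p_\tau(\tilde y\mid y)\,Q(d\tau\mid y).$$
This class contains all fixed scales, all empirical Bayes plug-in rules, and the Bayes rules for all hyperpriors. The kernel may depend on $n$, $s$ and $r$.

**Theorem 3.4.** *If $s/n\to0$, then $\inf_QR_n(\hat p_Q)=s\{H+O(1)\}$. If also $s\to\infty$, then*
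$$\inf_QR_n(\hat p_Q)=s\{H+o(1)\}.$$
*In either case,*
$$\inf_QR_n(\hat p_Q)-R_n=\frac{s}{2(1+r)}\log\log\frac ns+O(s).$$

*Proof.* See Appendix F.

*Remark 3.3.* When $s\to\infty$, the half-Cauchy hyperprior misses this optimum by only $-(1-v)s\log(1-\sqrt v)+o(s)$, although it uses neither $s$ nor $r$.

## 4 Concluding Remarks

Horseshoe prediction is minimax to two orders and cannot be made minimax to the third. The proof shows where the loss arises. The tail $x^{-2}$ of the marginal density adds $\log L$ to $t_\sigma^2/2$ in (2.2). Raising $\tau$ from $s/n$ to $(s/n)\sqrt L$ recovers half of this, and any larger order is outweighed by the noise coordinates.

Our results keep $r$ fixed. For bounded $s$ and a random scale, they determine the risk only up to $O(1)$.

## A Preliminaries

### A.1 Risk Decomposition

We use the decomposition of George et al. (2006), which is also the starting point of Zhai and Ročková (2026). Let $X=\sqrt v\,(Y+\tilde Y/r)$, so that $X\sim N_n(\theta/\sqrt v,I_n)$. For a prior $\Pi$, put
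$$M_w(x)=\int\exp\Big\{\frac{\langle x,\vartheta\rangle}{\sqrt w}-\frac{\|\vartheta\|^2}{2w}\Big\}\,\Pi(d\vartheta).$$
Bayes' formula gives $\hat p_\Pi(\tilde Y\mid Y)/p_0(\tilde Y)=M_v(X)/M_1(Y)$. Since $1/v-1=1/r$,
$$\rho_n(\theta,\hat p_\Pi)=D_v(\theta)-D_1(\theta),\qquad D_w(\theta)=\frac{\|\theta\|^2}{2w}-\mathbb E\log M_w\Big(\frac\theta{\sqrt w}+\mathbf Z\Big),\tag{A.1}$$
where $\mathbf Z\sim N_n(0,I_n)$.

Each $D_w(\theta)$ is a KL divergence, hence nonnegative. Its average under $\Pi$ is the mutual information between $\theta$ and $\theta+\sqrt w\,\mathbf Z$. For the Horseshoe at fixed $\tau$, we have $M_w(x)=\prod_i\Lambda_{\tau/\sqrt w}(x_i)$.

We also use Jensen's inequality in the Donsker–Varadhan form
$$\mathbb E\log M\le\mathbb ET+\log\mathbb E\big[Me^{-T}\big],\tag{A.2}$$
for positive $M$ and integrable $T$.

**Lemma A.1.**

*(a) $\Lambda_\sigma(0)\le\Lambda_\sigma(x)\le e^{x^2/2}\Lambda_\sigma(0)$, and $\Lambda_\sigma(0)\le\min(1,C\sigma^{-1/2})$.*

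*(b) $\sqrt v\,\Lambda_\tau\le\Lambda_{\tau/\sqrt v}\le\Lambda_\tau/\sqrt v$.*

*(c) If $|x|\ge|y|$, then $\Lambda_\tau(x)/\Lambda_\tau(y)$ is nondecreasing in $\tau$.*

*Proof.* Part (a) follows from (2.1), the identity $\Lambda_\sigma(0)=\mathbb E(1+\lambda^2\sigma^2)^{-1/2}$, and $\mathbb E\lambda^{-1/2}<\infty$. Part (b) holds because $\sigma\Lambda_\sigma$ increases in $\sigma$ and $\Lambda_\sigma/\sigma$ decreases.

In (c), the ratio is the mean of the nondecreasing function $u\mapsto e^{(x^2-y^2)u/2}$ under the density proportional to the integrand of $\Lambda_\tau(y)$. These densities increase stochastically in $\tau$, because $\{u+\tau_1^2(1-u)\}/\{u+\tau_2^2(1-u)\}$ increases in $u$ when $\tau_1<\tau_2$. ∎

### A.2 Proof of Lemma 2.1

The denominator in (2.1) is at least $u$. Hence $\Lambda_\sigma(x)-\Lambda_\sigma(0)\le\sigma G(x)$, and the upper bound follows from $\Lambda_\sigma(0)\le1$.

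The denominator is also at most $u+\sigma^2$, so $\Lambda_\sigma(0)\ge(2/\pi)\arctan(1/\sigma)\ge1-2\sigma$. Both $u/(u+\sigma^2)$ and $(e^{x^2u/2}-1)/u$ are nondecreasing in $u$. Chebyshev's association inequality for the density $\frac12u^{-1/2}$ therefore gives
$$\Lambda_\sigma(x)-\Lambda_\sigma(0)\ge\sigma G(x)\int_0^1\frac{u^{1/2}\,du}{2(u+\sigma^2)}=\sigma G(x)\{1-\sigma\arctan(1/\sigma)\}\ge(1-2\sigma)\sigma G(x).$$

For the asymptotics of $G$, the range $u\le1/2$ contributes $O(x^2e^{x^2/4})$. On $u>1/2$, integrate using $u^{-3/2}=1+O(1-u)$. ∎

We record three consequences, the last two for $b\ge2$:
$$1+G(x)\asymp\frac{e^{x^2/2}}{1+x^2},\qquad\int_{|x|>b}\phi G=\frac\kappa b\{1+O(b^{-2})\},\qquad\int_{|x|\le b}\phi G^2\le C\frac{e^{b^2/2}}{b^5}.\tag{A.3}$$

## B Proof of Theorem 2.1

### B.1 Signal Case

Define
$$d(\mu,\sigma)=\frac{\mu^2}2-\psi(\mu,\sigma),\qquad\chi(\mu,\sigma)=\sigma\,\partial_\sigma\psi(\mu,\sigma)=\mathbb E\frac{\sigma G(\mu+Z)}{1+\sigma G(\mu+Z)}\in[0,1].$$

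**Lemma B.1.** *Let $\sigma\to0$ and $t=t_\sigma$. Uniformly in $\mu\in\mathbb R$,*
$$d(\mu,\sigma)=\tfrac12\mathbb E\min\{(\mu+Z)^2,t^2\}+2\log_+(|\mu|/t)-\tfrac12+O(1/t),$$
$$\chi(\mu,\sigma)=\mathbb P(|\mu+Z|>t)+O(1/t).$$

*Proof.* Let $h(x)=\log\{\sigma G(x)\}$. It increases in $|x|$ and vanishes at $|x|=t$. For $|x|\ge t/2$, Lemma 2.1 gives
$$h(x)=\frac{x^2-t^2}2-2\log\frac{|x|}t+O(t^{-2}).$$
Together with monotonicity on $|x|<t/2$, this implies $|h(x)|\ge\frac t8\big||x|-t\big|-C$ for all $x$. The normal density is bounded, so $\mathbb Ee^{-|h(\mu+Z)|}\le C/t$.

Both $|\log(1+e^h)-h_+|$ and $|e^h/(1+e^h)-\mathbf 1\{h>0\}|$ are at most $e^{-|h|}$. This proves the claim for $\chi$, and shows that $\psi(\mu,\sigma)=\mathbb Eh_+(\mu+Z)+O(1/t)$. Next,
$$\frac{x^2}2-h_+(x)=\frac12\min(x^2,t^2)+2\log_+\frac{|x|}t+O(t^{-2}).$$
Take expectations at $x=\mu+Z$, and use that $\log_+(|x|/t)$ is $(1/t)$-Lipschitz. ∎

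**Lemma B.2.** *Let $\sigma,\sigma'\to0$, with $t=t_\sigma$ and $|t_{\sigma'}-t|\le1$. Put*
$$J(\mu)=d(\mu,\sigma)-d(\sqrt v\mu,\sigma')=\frac{1-v}2\mu^2-\psi(\mu,\sigma)+\psi(\sqrt v\mu,\sigma').$$

*(a) $\sup_\mu J(\mu)=U(t)+O(1/t)$.*

*(b) If $\big||\mu|-(t-z)\big|\ge1$, then $J(\mu)\le U(t)-ct$. Otherwise $\psi(\sqrt v\mu,\sigma')=O(1/t)$.*

*(c) At $\mu=t-z$, we have $\frac{1-v}2\mu^2-\psi(\mu,\sigma)=U(t)+O(1/t)$ and $\chi(\mu,\sigma)=1-v+O(1/t)$.*

*Proof.* By symmetry take $\mu\ge0$. Fix $\delta$ with $1<\delta<\min(3/2,v^{-1/2})$.

Suppose first that $\mu\ge\delta t$. The function $\min(x^2,t^2)$ is $2t$-Lipschitz, and the two logarithmic terms from Lemma B.1 differ by $O(1)$. Hence
$$J(\mu)\le(1-v\delta^2)t^2/2+O(t)\le U(t)-ct^2 .$$

If $\mu\le\delta t$, then $\sqrt v\mu\le t_{\sigma'}-ct$, and Lemma B.1 gives $\psi(\sqrt v\mu,\sigma')=O(1/t)$. In particular, for $\mu\le t/2$ we get $J(\mu)\le(1-v)t^2/8+O(1/t)\le U(t)-ct^2$.

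In the remaining range, write $\mu=t-a$, where $|a|\le t/2$. Then
$$\mathbb E\{(\mu+Z)^2-t^2\}_+=2t\,\mathbb E(Z-a)_++\mathbb E(Z-a)_+^2+O(1/t).$$
Lemma B.1 now gives
$$J(\mu)=\frac{1-v}2t^2-tf_1(a)+f_2(a)+O\Big(\frac{1+|a|}t\Big),$$
where
$$f_1(a)=(1-v)a+\mathbb E(Z-a)_+,\qquad f_2(a)=\tfrac12(1-v)a^2-\tfrac12\mathbb E(Z-a)_+^2 .$$

We have $f_1'=\Phi-v$ and $f_2'=f_1$. Thus $f_1$ is strictly convex with minimum $f_1(z)=\phi(z)$, and $f_2(z)=\{z\phi(z)-(1-v)\}/2$. This shows that $J(t-z)=U(t)+O(1/t)$, and (c) follows with Lemma B.1.

Finally, let $\Delta=f_1(a)-f_1(z)$. By convexity,
$$\Delta\ge c\min(|a-z|,|a-z|^2),\qquad f_2(a)-f_2(z)\le|a-z|\{\phi(z)+\Delta\}.$$
Since $|a-z|\le3t/4$,
$$J(\mu)-U(t)\le-t\Delta/4+C|a-z|+C/t .$$
The right side is at most $C'/t$, and it is at most $-c't$ when $|a-z|\ge1$. ∎

### B.2 Noise Case

Define
$$k(\sigma)=-\mathbb E\log\Lambda_\sigma(Z),\qquad\omega_b(x)=\tfrac12(x^2-b^2)_+,\qquad q_b(\sigma)=\mathbb E\big[\Lambda_\sigma(Z)e^{-\omega_b(Z)}\big].$$

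**Lemma B.3.** *For $b\ge2$ and $\sigma\le1/4$, we have $\mathbb E\,\omega_b(Z)\le Ce^{-b^2/2}/b$ and*
$$1-q_b(\sigma)\ge\frac{\kappa\sigma}b\Big(1-2\sigma-\frac C{b^2}\Big),\qquad k(\sigma)\le\frac{\kappa\sigma}b\Big(1+\frac C{b^2}\Big)+C\sigma^2\frac{e^{b^2/2}}{b^5}.$$

*Proof.* The first bound follows by substituting $y=(x^2-b^2)/2$. Since $\mathbb E\Lambda_\sigma(Z)=1$, Lemma 2.1 gives
$$1-q_b(\sigma)\ge(1-2\sigma)\sigma\int_{|x|>b}\phi G\,(1-e^{-\omega_b}).$$
The second bound now follows from (A.3) and $\int_b^\infty x^{-2}e^{-\omega_b(x)}dx\le b^{-3}$.

For the third, write $k(\sigma)=\mathbb E[\Lambda_\sigma(Z)-1-\log\Lambda_\sigma(Z)]$. The function $y-1-\log y$ is at most $(y-1)^2$ for $y\ge1/2$, and at most $y-1$ for $y\ge1$. By Lemma 2.1, the integrand is therefore at most $4\sigma^2+\min(\sigma G,\sigma^2G^2)$. Split at $|Z|=b$ and apply (A.3). ∎

By (A.2), $k(\sigma)\ge1-q_b(\sigma)-\mathbb E\,\omega_b(Z)$. Take $b=t_\sigma$, for which $e^{-b^2/2}\asymp\sigma/b^2$. The upper and lower bounds then match:
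$$k(\sigma)=\frac{\kappa\sigma}{t_\sigma}\{1+O(t_\sigma^{-2})\}.\tag{B.1}$$

### B.3 Conclusion

The risk of $\hat p_\tau$ is additive, so
$$R_n(\hat p_\tau)=s\sup_\theta\rho_1(\theta,\hat p_\tau)+(n-s)\rho_1(0,\hat p_\tau).$$
Take $\sigma=\tau/\sqrt v$ and $\sigma'=\tau$. By (2.2), $t_{\sigma'}=t+O(1/t)$. By (A.1) and Lemma 2.1,
$$\rho_1(\sqrt v\mu,\hat p_\tau)=J(\mu)+O(\tau),\qquad\rho_1(0,\hat p_\tau)=k(\sigma)-k(\sigma').$$
Lemma B.2(a) and (B.1) give the first assertion.

At $\tau_*$, the scale $\sigma$ equals
$$\sigma_*=\frac{\tau_*}{\sqrt v}=\frac{(1+\sqrt v)s\zeta}{\kappa n}.\tag{B.2}$$
The noise term is then $(1-v)s\{1+o(1)\}$, and (2.3) gives $U(t_{\sigma_*})+1-v=H+o(1)$. ∎

## C Proof of Lemma 2.2

### C.1 Lower Bound

We use the independent-blocks prior, as in Mukherjee and Johnstone (2015). In each of $s$ blocks of length $m=\lfloor n/s\rfloor$, place one entry $b$ at a uniform position. Let $I(\mu)$ be the mutual information in one block with spike $\mu$ and unit noise. By (A.1), the Bayes risk is $s\{I(b/\sqrt v)-I(b)\}$.

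Put $\ell=\log m=L+O(1)$ and $W_\mu=\mu^2/2+\mu Z$. We claim that
$$|I(\mu)-\mathbb E\min(W_\mu,\ell)|\le\log2.\tag{C.1}$$
Indeed, $I(\mu)=\mathbb E[W_\mu-\log\{(e^{W_\mu}+V)/m\}]$, where $V\ge0$ is independent of $W_\mu$ and has mean $m-1$. Jensen's inequality in $V$ gives $I(\mu)\ge\mathbb E[W_\mu-\log(1+e^{W_\mu}/m)]$, which proves the lower bound.

For the upper bound, mutual information is at most the average divergence to any fixed law. Take the equal mixture of the marginal law and pure noise. Its likelihood ratio against pure noise is at least $(1+e^{W_\mu}/m)/2$, which proves (C.1).

Now choose $b=\sqrt v\mu$, where $\mu>0$ solves $\mu^2/2+\mu z=\ell$. Then $\mu=\zeta+O(1)$, and
$$\frac{R_n}s\ge\frac{1-v}2\mu^2-\mu\,\mathbb E(Z-z)_+-2\log2=(1-v)\ell-\mu\phi(z)-2\log2=B+O(1).$$

### C.2 Upper Bound

Let $\eta=s/n$. Use the product prior whose coordinates follow the Horseshoe at scale $\eta$ with probability $1-\eta$, and equal $\pm\sqrt v\zeta$ with probability $\eta/2$ each. Put $\sigma=\eta/\sqrt v$. The univariate risk at zero is at most $D_v(0)\le k(\sigma)-\log(1-\eta)=O(\eta)$.

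By (A.3), $e^{a|x|-a^2/2}\le C(1+a^2)\{1+G(x)\}$ for $a\ge0$. Lemma 2.1 therefore gives, with $\sigma'=C\eta L$,
$$M_1(x)\le2\{1+\sigma'G(x)\},\qquad M_v(x)\ge\tfrac12\max\{1+\sigma G(x),\,e^{\zeta(x-\zeta)}\}.$$
By (2.3), both $t=t_\sigma$ and $t_{\sigma'}$ equal $\zeta+o(1)$, and $U(t)=B+O(\log L)$.

Consider the risk at $\sqrt v\mu$ with $\mu\ge0$. If $|\mu-(t-z)|\ge1$, it is at most $J(\mu)+O(1)\le B$, by Lemma B.2(b). Otherwise $\mu=\zeta-a$ with $a=O(1)$, and the same lemma bounds the risk by
$$\tfrac12(1-v)\mu^2-\zeta\,\mathbb E(Z-a)_++O(1)=(1-v)L-\zeta f_1(a)+O(1)\le B+O(1).$$
Summing over coordinates completes the proof. ∎

## D Proof of Theorem 3.1

Multiplying the prior by a constant leaves $M_v/M_1$ unchanged. We may therefore mix over $\tau$ with the measure $A_1g(\tau)e^{-\beta n\tau}d\tau$.

Fix $w\in\{v,1\}$, and let $S$ be the support of $\theta$. In this appendix we write $A=A_w$, $\sigma=\tau/\sqrt w$, $\mu_i=\theta_i/\sqrt w$ and $X_i=\mu_i+Z_i$. Note that $\sqrt vA\le A_1\le A\le2n$. Let
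$$M=A_1\int_0^\infty\prod_{i=1}^n\Lambda_\sigma(X_i)\,g(\tau)e^{-\beta n\tau}d\tau .$$
By (A.1), it suffices to prove
$$\mathbb E\log M=F_w(\theta)+O(s/\zeta+\log2s).\tag{D.1}$$

The objective defining $F_w$ is concave. Its derivative is $\tau^{-1}\sum_{i\in S}\chi(\mu_i,\sigma)-A$, so
$$\text{its maximizer lies in }[0,s/A_w].\tag{D.2}$$

### D.1 Lower Bound

Let $\bar\tau$ be the maximizer, and restrict the integral to $[\bar\tau,\bar\tau+1/A]$. On this interval $\sigma\le2s\zeta/(\kappa n)\to0$, so $g\ge c$.

Lemma B.3 with $b=\zeta$ gives $nk(\sigma)\le n\kappa\sigma/\zeta+O(s/\zeta^2)$. Lemma 2.1 gives $\mathbb E\log\Lambda_\sigma(X_i)\ge\psi(\mu_i,\bar\tau/\sqrt w)-C\sigma$ for $i\in S$. Throughout the interval, therefore,
$$\sum_{i=1}^n\mathbb E\log\Lambda_\sigma(X_i)-\beta n\tau\ge F_w(\theta)-1-Cs/\zeta .$$
Jensen's inequality for the uniform law on the interval yields $\mathbb E\log M\ge F_w(\theta)-C(1+s/\zeta)$.

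### D.2 Upper Bound

Write $\omega=\omega_\zeta$ and $q=q_\zeta$. By Lemma B.3 and $s/n=e^{-L}$, there is $A'=A(1-C/\zeta^2)$ such that
$$q(\sigma)^{n-s}e^{-\beta n\tau}\le e^{-A'\tau}\qquad\text{for }\sigma\le\zeta^{-2}.\tag{D.3}$$
By the intermediate value theorem, we can choose $\tau_0\in[1/A',(s+1)/A']$ such that
$$A'\tau_0=K+1,\qquad K=\sum_{i\in S}\chi_i,\qquad\chi_i=\chi(\mu_i,\sigma_0),\qquad\sigma_0=\tau_0/\sqrt w .$$

We apply (A.2) with
$$T=\sum_{i\in S}\log\{1+\sigma_0G(X_i)\}+\sum_{i\notin S}\omega(X_i).$$
Lemma B.3 gives $\mathbb ET\le\sum_{i\in S}\psi(\mu_i,\sigma_0)+Cs/\zeta$. Also,
$$\mathbb E\,\frac{1+\sigma G(X_i)}{1+\sigma_0G(X_i)}=1+\Big(\frac\tau{\tau_0}-1\Big)\chi_i .$$
By independence, Lemma 2.1 and $q\le1$,
$$\mathbb E[Me^{-T}]\le A\int_0^\infty\prod_{i\in S}\Big\{1+\Big(\frac\tau{\tau_0}-1\Big)\chi_i\Big\}\,q(\sigma)^{n-s}g(\tau)e^{-\beta n\tau}d\tau.\tag{D.4}$$

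**Small scales: $\sigma\le\zeta^{-2}$.** By (D.3), this range contributes at most
$$A\int_0^\infty e^{K(\tau/\tau_0-1)-A'\tau}d\tau=A\tau_0e^{-K}\le2(s+1)e^{-K}.$$

**Large scales: $\sigma>\zeta^{-2}$.** We first show that
$$q(\sigma)\le\{e(1+\sigma)\}^{-1/\zeta^4}.\tag{D.5}$$
The function $q(\sigma)=\mathbb E\exp\{-\omega(\sqrt{1+\lambda^2\sigma^2}\,Z)\}$ is nonincreasing, and $q(\zeta^{-2})\le e^{-c/\zeta^3}$ by Lemma B.3. This proves (D.5) for $\sigma\le\zeta^8$. For $\sigma>\zeta^8$, Lemma A.1(a) gives
$$q(\sigma)\le\Lambda_\sigma(0)\int e^{-\omega}\le C\zeta\sigma^{-1/2}\le C\sigma^{-3/8},$$
which also implies (D.5).

Since $K/\tau_0\le A$, the arithmetic–geometric mean inequality bounds the product in (D.4) by
$$(1+A\tau/s)^s\le(1+2e^L\sigma)^s\le\{e(1+\sigma)\}^{s(L+1)}.$$
The quantity $n/\zeta^4$ is of larger order than both $sL$ and $\log n$. Large scales therefore contribute at most $2nC_0e^{-n/(4\zeta^4)}\le e^{-s}\le e^{-K}$.

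### D.3 Conclusion

Combining the two ranges in (A.2), we obtain
$$\mathbb E\log M\le\sum_{i\in S}\psi(\mu_i,\sigma_0)-K+\log(2s+3)+Cs/\zeta .$$
Since $K=A\tau_0-1+O(s/\zeta^2)$, the right side is at most $F_w(\theta)+C(s/\zeta+\log2s)$. This proves (D.1). ∎

## E Proofs of Theorems 3.2 and 3.3

### E.1 Proof of Theorem 3.2

Put $\tau_v=(1-v)s/A_v$, $\sigma=\tau_v/\sqrt v$, $\sigma'=s/A_1$ and $t=t_\sigma$. Since $\sigma'\asymp\sigma$, Lemma B.2 applies.

For the upper bound, evaluate the objective of $F_v$ at $\tau_v$. By (D.2), $F_1(\theta)\le\sum_{i\in S}\psi(\theta_i,\sigma')$. Hence
$$\frac{\|\theta\|^2}{2r}-F_v(\theta)+F_1(\theta)\le\sum_{i\in S}J(\theta_i/\sqrt v)+(1-v)s\le s\{U(t)+1-v+C/t\}.$$

For the lower bound, let $\theta$ have $s$ entries equal to $\sqrt v\mu$, where $\mu=t-z$. Write $\xi=\tau/\tau_v$. By (D.2) we may assume $\xi\le1/(1-v)$. Concavity and Lemma B.2(c) give
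$$\psi(\mu,\xi\sigma)-(1-v)\xi\le\psi(\mu,\sigma)+(\xi-1)\chi(\mu,\sigma)-(1-v)\xi=\psi(\mu,\sigma)-(1-v)+O(1/t).$$
This bounds $F_v(\theta)/s$ from above. Since $F_1\ge0$ and $v/r=1-v$, Lemma B.2(c) yields
$$\frac{\|\theta\|^2}{2r}-F_v(\theta)+F_1(\theta)\ge s\{U(t)+1-v-C/t\}.$$
Now apply Theorem 3.1, and then (2.3) with $y=(1-v)/(\beta\sqrt v+\kappa/\zeta)$. ∎

### E.2 Proof of Theorem 3.3

**(i)** Write $u=A_w\tau$. By (D.2) and the monotonicity of $\psi$ in $\sigma$, restricting $u$ to $[s/\zeta,s]$ changes $F_w$ by at most $s/\zeta$.

On this range (2.3) applies to $\sigma=\tau/\sqrt w$. With $t=t_\sigma$, every nonzero $\mu_i=\theta_i/\sqrt w$ satisfies $|\mu_i|\ge t+a$, where $a=\sqrt{\log L}-C(\log L)/\zeta$. Consequently,
$$\mathbb E\{t^2-(\mu_i+Z)^2\}_+\le2t\,\mathbb E(Z-a)_+\le2t\phi(a)/a^2=O(1/\log L).$$
Lemma B.1 and (2.2) now give
$$d(\mu_i,\sigma)=\log\frac{\pi\mu_i^2}{2\sigma}-\frac12+O\Big(\frac1{\log L}\Big),\qquad\text{where}\quad\frac{\mu_i^2}\sigma=\frac{\theta_i^2A_w}{\sqrt w\,u}.$$
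It follows that
$$\frac{\|\theta\|^2}{2w}-F_w(\theta)=\|\theta\|_0\log\frac{A_w}{\sqrt w}+\sum_{i\in S}\Big(\log\frac{\pi\theta_i^2}2-\frac12\Big)+\min_{s/\zeta\le u\le s}\big(u-\|\theta\|_0\log u\big)+O\Big(\frac s{\log L}\Big).$$
The second and third terms do not depend on $w$. Subtract the case $w=1$ from the case $w=v$ and apply Theorem 3.1.

**(ii)** Put $b=\zeta+\gamma\sqrt{\log L}$. For $\gamma\ge1$, part (i) with $\beta=1$ gives the upper bound. For the lower bound, draw $s$ fixed coordinates independently and uniformly from $[b,b+N]$.

For one such coordinate $\vartheta$, the density of $\vartheta+\sqrt wZ$ is $f_N/N$, where $\int|f_N\log f_N|$ stays bounded as $N\to\infty$. The mutual information is therefore $\log N-\frac12\log(2\pi ew)+O(1/N)$. By (A.1), the Bayes risk tends to $(s/2)\log(1/v)$.

For $\gamma<1$, the classes are nested, so we may assume $\gamma>0$. Use the block prior of Appendix C.1 with spike $b$. By (C.1), its Bayes risk divided by $s$ is at least
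$$\mathbb E(\ell-W_b)_+-\mathbb E(\ell-W_{b/\sqrt v})_+-2\log2 .$$
Here $\mathbb E(\ell-W_\mu)_+=\mu\,\mathbb E(Z-a_\mu)_+$, with $a_\mu=\mu/2-\ell/\mu$. We have $a_b=\gamma\sqrt{\log L}+o(1)$ and $a_{b/\sqrt v}\ge c\zeta$. The first term is thus $L^{(1-\gamma^2)/2+o(1)}\to\infty$, and the second tends to zero. ∎

## F Proof of Theorem 3.4

The upper bound follows from Theorem 2.1 by taking $Q=\delta_{\tau_*}$.

For the lower bound, take $\sigma_*$ from (B.2) and put $\mu=t_{\sigma_*}-z$. Let $\theta$ equal $\sqrt v\mu$ on a set $S$ of size $s$, and zero elsewhere. Let $X$ be as in Appendix A.1, and define
$$\Gamma_\tau(x,y)=\frac{\Lambda_{\tau/\sqrt v}(x)}{\Lambda_\tau(y)},\qquad\tau_1=L^2\tau_*\to0,\qquad\omega=\omega_\zeta .$$
Then $\hat p_Q(\tilde Y\mid Y)/p_0(\tilde Y)=\int\prod_i\Gamma_\tau(X_i,Y_i)\,Q(d\tau\mid Y)$.

We apply (A.2) conditionally on $Y$, with
$$T=\sum_{i\in S}\Big[\log\{1+\sigma_*G(X_i)\}+\omega_{2\zeta}(X_i)\Big]+\sum_{i\notin S}\omega(X_i).$$
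Since $\mu=\zeta+O(1)$, we have $\mathbb E\,\omega_{2\zeta}(\mu+Z)=o(1)$. With Lemma B.3, this gives $\mathbb ET=s\psi(\mu,\sigma_*)+o(s)$. By Lemma B.2(c),
$$\rho_n(\theta,\hat p_Q)\ge sU(t_{\sigma_*})-\mathbb E\log\int\Psi(\tau)\,Q(d\tau\mid Y)-o(s),\tag{F.1}$$
where
$$\Psi(\tau)=\mathbb E\Big[e^{-T}\prod_i\Gamma_\tau(X_i,Y_i)\,\Big|\,Y\Big].$$
This conditional expectation factorizes over coordinates. We bound it for all $\tau$ at once.

### F.1 Signal Case

Lemma A.1(a) and (b) give $\Gamma_\tau(x,y)\le e^{x^2/2}/\sqrt v$. For every $\tau$, each signal factor is therefore at most $e^{2\zeta^2}/\sqrt v\le e^{5L}$.

For $\tau=\xi\tau_*\le\tau_1$, Lemma 2.1 gives the sharper bound
$$\frac{1+(\xi-1)P_i}{1-2\tau_1},\qquad P_i=\mathbb E\Big[\frac{\sigma_*G(X_i)}{1+\sigma_*G(X_i)}\,\Big|\,Y_i\Big].$$
Let $\bar P$ be the average of the $P_i$ over $S$. The product of the signal factors is then at most $\{1+(\xi-1)\bar P\}^se^{o(s)}$.

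The $P_i$ are independent and lie in $[0,1]$. By Lemma B.2(c), their mean is $1-v+o(1)$. Hence $\bar P\to1-v$ in probability if $s\to\infty$.

### F.2 Noise Case

Write $\mathbb E_0$ for expectation in a coordinate with mean zero. Since $\mathbb E_0[\Gamma_\tau(X_i,Y_i)\mid Y_i]=1$, each noise factor equals
$$1-\mathbb E_0\big[\Gamma_\tau(X_i,Y_i)\{1-e^{-\omega(X_i)}\}\mid Y_i\big]\in[0,1].\tag{F.2}$$

By Lemma 2.1, $\tau_1G(\zeta-1)\to0$. Uniformly over $|x|\ge\zeta$ and $|y|\le\zeta-1$, we obtain
$$\Gamma_\tau(x,y)\ge\begin{cases}\{1-o(1)\}(\tau/\sqrt v)\,G(x),&\tau\le\tau_1,\\[2pt] \frac12\sqrt v\,\tau_1G(x),&\tau>\tau_1.\end{cases}\tag{F.3}$$
The first line follows from Lemma 2.1. The second also uses Lemma A.1(b) and (c), which give $\Gamma_\tau(x,y)\ge\sqrt v\,\Lambda_{\tau_1}(x)/\Lambda_{\tau_1}(y)$.

Define
$$N_i=\mathbf 1\{|Y_i|\le\zeta-1\}\,\mathbb E_0\big[G(X_i)\{1-e^{-\omega(X_i)}\}\mid Y_i\big],\qquad N=\sum_{i\notin S}N_i .$$
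By (F.2) and (F.3), the product of the noise factors is at most $\exp[-\{1-o(1)\}\xi\sigma_*N]$ for $\tau=\xi\tau_*\le\tau_1$. It is at most $\exp(-c\tau_1N)$ for $\tau>\tau_1$. The same two displays show that $0\le N_i\le C/\tau_1$.

In a noise coordinate, $Y_i\mid X_i=x\sim N(\sqrt vx,1-v)$. On the set $\zeta+1\le|x|\le(\zeta-\sqrt\zeta)/\sqrt v$, both $1-e^{-\omega(x)}$ and $\mathbb P(|Y_i|\le\zeta-1\mid X_i=x)$ tend to one uniformly. By (A.3) and (B.2),
$$\mathbb EN_i\ge\{1-o(1)\}\frac{\kappa(1-\sqrt v)}\zeta,\qquad\sigma_*\mathbb EN\ge\{1-o(1)\}(1-v)s .$$
It follows that
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac C{\tau_1\mathbb EN}\le\frac C{L^2}.$$
By Chebyshev's inequality, the event $\mathcal E=\{N\ge(1-L^{-1/4})\mathbb EN\}$ satisfies $\mathbb P(\mathcal E^c)\le CL^{-3/2}$.

### F.3 Conclusion

On $\mathcal E^c$ we use $\log\Psi\le5sL$. This contributes at most $CsL^{-1/2}$ to the expectation in (F.1).

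On $\mathcal E$, every $\tau>\tau_1$ satisfies $\log\Psi(\tau)\le5sL-csL^2\le-s$. For $\tau\le\tau_1$, there is a deterministic sequence $a_n\to1-v$ such that
$$\log\Psi(\tau)\le sf(\bar P,a_n)+o(s),\qquad f(p,a)=\sup_{\xi>0}\big[\log\{1+(\xi-1)p\}-a\xi\big].$$
We have $-1\le-a_n\le f(p,a_n)\le C$ for all $p\in[0,1]$. The last display therefore holds on $\mathcal E$ for every $\tau>0$. Uniformly in $Q$,
$$\mathbb E\log\int\Psi(\tau)\,Q(d\tau\mid Y)\le s\,\mathbb Ef(\bar P,a_n)+o(s).\tag{F.4}$$
The right side is $O(s)$.

For $p>0$, maximizing over all real $\xi$ with $1+(\xi-1)p>0$ gives
$$f(p,a)\le\log(p/a)+a/p-1-a .$$
This bound tends to $-(1-v)$ as $p,a\to1-v$. If $s\to\infty$, bounded convergence shows that the right side of (F.4) is at most $-(1-v)s+o(s)$.

Insert these bounds into (F.1), and recall that $U(t_{\sigma_*})+1-v=H+o(1)$. This proves both expansions of $\inf_QR_n(\hat p_Q)$. The final assertion follows from Lemma 2.2, since $H-B=\frac12(1-v)\log L+O(1)$. ∎
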